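# A Logarithmic Compression Threshold for Acceleration in Federated Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated subspace methods save memory and communication by updating an $m$-dimensional model in a fresh random subspace of dimension $r$ in each round. This paper determines how large the compression ratio $\theta=m/r$ can be before accelerated convergence is lost. For quadratics with condition number $\kappa$, the threshold is of order $\log\kappa$. If $\theta=o(\log\kappa)$, a step size schedule alone reaches accuracy $\epsilon$ in $\kappa^{1/2+o(1)}\log(1/\epsilon)$ rounds, under arbitrary heterogeneity and with no momentum or dual variables. If $\theta/\log\kappa\to\infty$, every method that works through a bounded number of recent subspaces needs $\theta\kappa^{1-o(1)}\log(1/\epsilon)$ rounds, even with unlimited local steps and arbitrary nonlinear updates. For $\theta\ge\log^3\kappa$, plain subspace descent is optimal in this class up to a constant.

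## I. Introduction

Federated learning (FL) on large models is limited both by the cost of a round and by the number of rounds. On heterogeneous problems with condition number $\kappa$, the best full-space methods need about $\sqrt\kappa$ rounds [3], [4]. They reach this rate by keeping momentum or control variates as large as the model.

Subspace methods reduce the cost of a round. In FedSub, proposed by Zhang, Fan, Xu and Yuan [1], the clients share an independent random matrix $P^k\in\mathbb R^{m\times r}$ in round $k$. Their updates and dual variables have dimension $r$, and the dual variables are carried to the next subspace by $(P^{k+1})^TP^k$. The analysis in [1] indicates a trade-off in the choice of $r$, but gives only an upper bound for one algorithm.

This leaves a basic question: *how small can $r$ be if the accelerated rate is to survive without a second full-size vector?* The accelerated random subspace methods of [10], [11] store such a vector. Long steps accelerate exact gradient descent without one [12], but here every step carries noise at least as large as the gradient once $\theta\ge2$. We show that this noise can nevertheless be tolerated, and we find the compression level at which it no longer can.

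### A. Contributions

(i) We give a method that stores only the model, $O(r)$ numbers and loop counters. For every $\alpha>0$, it solves any strongly convex quadratic FL problem in $e^{C_\alpha\theta}\kappa^{1/2+\alpha}\log(1/\epsilon)$ rounds (Theorem 1). Thus the accelerated exponent is attainable with auxiliary memory that is a vanishing fraction of the model. The same rate holds near any nondegenerate minimizer of a smooth objective (Corollary 2).

(ii) We prove a lower bound for all methods that work through the $s$ most recent random directions (Theorem 2):
$$K\ \ge\ c\,\theta\,\kappa^{\,1-C\sqrt{(s/m)\log\kappa}}\log(1/\epsilon).$$
The class includes FedSub. No linearity, stationarity or finite precision is assumed.

(iii) The two bounds locate the threshold at $\theta\asymp\log\kappa$ (Corollary 1 and Table I).

**Table I.** Rounds on quadratics, omitting constants and $\log(1/\epsilon)$. Window methods are defined in Section II-C. The window length is fixed.

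| Method | Auxiliary vectors | Compression | Rounds |
|---|---|---|---|
| Subspace descent [9] | size $r$ | any | $\theta\kappa$ |
| Subspace Nesterov [11] | size $m$ | any | $\theta\sqrt\kappa$ |
| **Algorithm 1** | size $r$ | $\theta=o(\log\kappa)$ | $\kappa^{1/2+o(1)}$ |
| **Any window method** | in recent subspaces | $\theta/\log\kappa\to\infty$ | $\ge\theta\kappa^{1-o(1)}$ |
| **Any window method** | in recent subspaces | $\theta\ge\log^3\kappa$ | $\ge\theta\kappa$ |

### B. Related Work

*1) Federated and subspace learning.* Scaffold [2] removes client drift with full-size control variates, and ProxSkip [3] shows that such variates also accelerate communication. GoLore [7] and Flora [8] keep optimizer states in random subspaces, and FedSub [1] and FedSLoP [6] bring subspace updates to FL. SSF [5] avoids the information lost when FedSub changes subspace by returning to full-size control variates. Omiya, Poirion and Takeda [11] obtain $O(\theta\sqrt\kappa\log(1/\epsilon))$ iterations for all smooth strongly convex functions, using a full-size auxiliary sequence.

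*2) Acceleration by step sizes.* Chebyshev steps go back to Young [12]. Stable orderings are studied in [13], and recursive schedules for convex functions in [14]. Peng and Yin [17] accelerate two-block gradient descent without momentum when each block is orthonormal. Closest to our construction is Big-Step-Little-Step [15], which repairs a long step by recursively running shorter ones and has a stochastic least-squares version; see also [16]. We borrow that nesting idea. Those works exploit a spectrum made of a few clusters, whereas Theorem 1 holds for every spectrum. Second-moment recursions like (5) below are standard in the study of SGD [18].

*3) Lower bounds.* Particular momentum schemes are known to lose acceleration under sampling noise [19], [20]. General memory lower bounds concern the dependence on dimension or accuracy [21]–[23]. Theorem 2 concerns the exponent of $\kappa$. Its reduction to Gaussian estimation is in the spirit of [24], and it uses a crude form of the sphere-to-Gaussian comparison of [25].

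**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ is natural. $C$ and $c$ are positive absolute constants that may change between occurrences. $C_\alpha$ depends only on $\alpha$.

## II. Preliminary

### A. Problem Formulation

There are $n$ clients, and the goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^m$. All clients participate and compute exact subspace gradients. Except in Corollary 2, the objective is quadratic, scaled so that
$$f(x)=f^\star+\tfrac12(x-x^\star)^TA(x-x^\star),\qquad \kappa^{-1}I\preceq A\preceq I. \tag{1}$$
The $f_i$ are differentiable and otherwise arbitrary. The model is treated as one vector, which is the case of a single layer with $d=1$ in [1].

### B. Subspace Projection

**Assumption 1.** The matrices $P^k\in\mathbb R^{m\times r}$, $r\le m$, are independent, $\mathbb E[P^k(P^k)^T]=I$, and
$$\operatorname{Var}\big(u^TP^k(P^k)^Tg\big)\le\tfrac2r\|u\|^2\|g\|^2\quad\text{for all }u,g.$$

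Three examples follow. The first two are used in [1].

* *RD:* the entries are independent $\mathcal N(0,1/r)$. The variance is $(\|u\|^2\|g\|^2+\langle u,g\rangle^2)/r$.
* *SS:* $P$ is $\sqrt\theta$ times a uniformly random orthonormal frame. Then $PP^T$ is the conditional expectation of its RD counterpart given the range, so the variance is no larger.
* *Signed buckets* (a balanced CountSketch [27]): split the coordinates at random into $r$ groups of size $\theta$, and let each column carry random signs on one group. The variance is at most $\frac{2(\theta-1)}{m-1}\|u\|^2\|g\|^2$.

### C. Methods with Low-Dimensional State

**Definition 1 (window method).** Fix $w\ge1$ and put $s=wr$. Let the $P^k$ be RD or SS matrices, and let $V^k=[P^{k-w+1},\dots,P^k]$, omitting negative indices. In round $k$ the method receives $(V^k)^TV^k$ and the entire functions $B\mapsto f_i(x^k+V^kB)$. It sets
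$$x^{k+1}=x^k+V^kB^k,$$
where $B^k$ is any measurable function of everything received so far and of an independent random seed.

Computation and communication within a window are free, and the method may know the spectrum of $A$. The restriction is that it never reads ambient coordinates and cannot use a projection that has left the window. FedSub with RD or SS projections is a window method with $w=2$. So are its variants that reuse a subspace for many rounds, solve subspace problems exactly, or transport momentum and Adam states by $(P^{k+1})^TP^k$.

## III. Algorithm

### A. Proposed Algorithm

A *schedule* is a finite sequence of step sizes. We write $[\eta]$ for one step. Products denote concatenation from left to right, and powers denote repetition.

Let $R$ be a large perfect square and $\delta>0$ a small number, both depending only on $\alpha$. Put
$$N=2\sqrt R,\qquad b=4+\lceil4\log_2R\rceil,\qquad \zeta_t=\tfrac{(2N+1)^2}{8}\sin^2\tfrac{\pi t}{2N+1}\quad(1\le t\le N).$$
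The levels run from $j_0=-\lceil\log_2(2\theta R/\delta)\rceil$ to $J=\lceil\log_R\kappa\rceil$. Given a set $\mathcal F\subseteq\{j_0+1,\dots,J\}$ of *fast* levels, define $S_{j_0}=[R^{j_0}]^b$ and
$$S_j=\begin{cases}S_{j-1}^R,&j\notin\mathcal F,\\ (D_{j,1}\cdots D_{j,N})^b,&j\in\mathcal F,\end{cases} \tag{2}$$
where
$$D_{j,t}=S_{j-1}^{4}S_{j-2}^{16}\cdots S_{j_0}^{4^{j-j_0}}\ \big[R^j/\zeta_t\big]\ S_{j_0}^{4^{j-j_0}}\cdots S_{j-2}^{16}S_{j-1}^{4}. \tag{3}$$

> **Algorithm 1.** Let $\eta_0,\eta_1,\dots$ be $S_J$ repeated periodically. For $k=0,1,\dots$:
> 1. Client $i$ generates $P^k$ from a shared seed and sends $g_i^k=(P^k)^T\nabla f_i(x^k)$.
> 2. The server broadcasts $g^k=\frac1n\sum_ig_i^k$.
> 3. Each client sets $x^{k+1}=x^k-\eta_kP^kg^k$.

If $A$ has eigenvalues $\lambda_1,\dots,\lambda_m$, the choice we analyze is
$$\mathcal F=\{j_0<j\le J:\ a_j\le\delta/R\},\qquad a_j=\frac2r\sum_{p=1}^m\min\Big\{R^j\lambda_p,\frac1{R^j\lambda_p}\Big\}^{\gamma},\qquad\gamma=\frac1{\log_2R}. \tag{4}$$

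### B. Derivation of Algorithm 1

This subsection gives intuition only. Level $j$ handles eigenvalues near $R^{-j}$. A slow level multiplies the length by $R$. A fast level uses Chebyshev-type steps and multiplies it by about $\sqrt R$.

Projection noise is large, but it is spread evenly over the eigenvectors. Noise on much larger eigenvalues can be removed by lower levels, and noise on much smaller ones hardly affects the gradient. The feedback at level $j$ is therefore governed by $a_j$, a smoothed count of the eigenvalues near $R^{-j}$ in units of $r$. Since there are only $m$ eigenvalues, only $O(\theta)$ of the roughly $\log\kappa$ levels can be crowded.

Removing noise creates new noise, and this could compound across levels. The ramps on both sides of the long step in (3) prevent that at a constant-factor cost.

### C. Efficiency

Each round sends $r$ numbers in each direction per client. No vector other than the model is carried between rounds, and (2) is generated by $O(J-j_0)$ counters. There is no client drift, because $g^k=(P^k)^T\nabla f(x^k)$ exactly. With RD or SS projections, Algorithm 1 is a window method with $w=1$.

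## IV. Analysis

**Theorem 1.** *Let $\alpha\in(0,1/2)$ and $\kappa\ge1$. There is a list of at most $C_\alpha\theta\kappa^\alpha$ schedules of the form (2), depending only on $(\alpha,\theta,\kappa)$, each of length at most*
$$e^{C_\alpha\theta}\kappa^{1/2+\alpha},$$
*with the following property. For every objective (1), the schedule selected by (4) is in the list. If $T$ is its length, then under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E f(x^{\ell T})-f^\star\le2^{-\ell}\big(f(x^0)-f^\star\big)\quad\text{for all }\ell\ge0.$$

*Proof.* See Appendix A. ∎

**Remark 1 (unknown spectrum).** Take $x^0=0$, or generate it from a seed. Run each listed schedule for $\lceil\log_2(1/\epsilon)\rceil$ passes from $x^0$. Keep only the index and seed of the run with the smallest final loss, and replay that run. Its expected relative gap is at most $\epsilon$. After halving $\alpha$, the total is still $e^{C_\alpha\theta}\kappa^{1/2+\alpha}\lceil\log_2(1/\epsilon)\rceil$ rounds. So only bounds on the extreme eigenvalues are needed.

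**Theorem 2.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $\kappa\ge4$, $0<\epsilon\le1/2$, $m\ge(\kappa\log(1/\epsilon))^C$ and $s=wr\le c_0m/\log\kappa$. There is an objective (1), with $f_1=\dots=f_n=f$, such that for every window method and every*
$$K\le c\,\theta\,\kappa^{\,1-C\sqrt{(s/m)\log\kappa}}\log(1/\epsilon),$$
*we have $f(x^K)-f^\star>\epsilon\,(f(x^0)-f^\star)$ with probability at least $1-e^{-m^{1/3}}$.*

*Proof.* See Appendix B. ∎

Let $K^\star(\kappa,\theta)$ be the number of rounds that the best window method, knowing the spectrum, needs to divide the expected gap by four. The worst case is taken over objectives (1) and over dimensions with $m/r=\theta$.

**Corollary 1 (threshold).** *Fix $w$, let $\theta$ be an integer, and let $\kappa\to\infty$. Then*
$$K^\star(\kappa,\theta)\ \begin{cases}\le\kappa^{1/2+o(1)}&\text{if }\theta=o(\log\kappa),\\ =\theta\kappa^{1-o(1)}&\text{if }\theta/\log\kappa\to\infty,\\ =\Theta(\theta\kappa)&\text{if }\theta\ge\log^3\kappa.\end{cases}$$

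*Proof.* The first line is Theorem 1 with $\alpha$ arbitrarily small, and the lower bounds are Theorem 2. For the other upper bounds, take the constant step $\eta=1/(3\theta)$ and sum the entries of (5) in Appendix A. The expected gap contracts by $1-1/(3\theta\kappa)$ per round. ∎

**Corollary 2 (nonquadratic objectives).** *Let $f$ be $C^2$ near $x^\star$, with $\nabla f(x^\star)=0$ and $\kappa^{-1}I\preceq A=\nabla^2f(x^\star)\preceq I$. Use SS or signed-bucket projections and the schedule of Theorem 1 for $A$. Write $\|e\|_A^2=e^TAe$. For each $p\in(0,1)$ and all $x^0$ close enough to $x^\star$, with probability at least $1-p$,*
$$\|x^{\ell T}-x^\star\|_A^2\le p^{-1}(2/3)^\ell\|x^0-x^\star\|_A^2\quad\text{for all }\ell.$$

*Proof.* The projections are bounded and a pass has finitely many steps. So a pass started at error $e$ differs from the same pass on the quadratic by $o(\|e\|)$, uniformly in the projections. Hence there is $\varrho>0$ such that a pass contracts $\mathbb E\|e\|_A^2$ by $2/3$ whenever $\|e\|_A\le\varrho$. The sequence $(3/2)^\ell\|x^{\ell T}-x^\star\|_A^2$, stopped on leaving this ball, is a nonnegative supermartingale. Apply the maximal inequality with $\|x^0-x^\star\|_A^2\le p\varrho^2$. ∎

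Three consequences are worth noting.

**(i)** Every fixed compression ratio preserves the exponent $1/2$.

**(ii)** Compressing too much increases total communication. Below the threshold, $m\kappa^{1/2+o(1)}$ numbers per client suffice to halve the gap. Above it, a window method that sends $r$ numbers per round must send $m\kappa^{1-o(1)}$.

**(iii)** The hard instance is homogeneous. No improvement in drift correction can therefore remove the barrier, while a full-size auxiliary vector does [11].

**Remark 2 (scope).** The constant $C_\alpha$ in our proof is very large, so Theorem 1 establishes an exponent and not a practical tuning. It makes no global claim for nonquadratic objectives. Theorem 2 does not cover data-dependent subspaces, directions retained beyond the window, or full-size state held by the server. We do not claim that the exponent $1/2$ is optimal among window methods, which may use second-order information.

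## V. Conclusions

For methods that work through recent independent random subspaces, the critical subspace dimension is of order $m/\log\kappa$. Well above it, step sizes alone give the accelerated exponent on every quadratic. Well below it, local steps and low-dimensional momentum or dual variables cannot improve the worst-case exponent of plain subspace descent. Open questions include the exact exponent when $\theta$ is proportional to $\log\kappa$, schedules with practical constants, and whether revisiting old subspaces moves the threshold.

## Appendix

### A. Proof of Theorem 1

Fix a perfect square $R\ge2^{12}$ with $4Nb\le R$, $34b\le R^\alpha$ and $\gamma\le\alpha$. The symbol $\lesssim$ hides factors that depend only on $R$.

Let $\lambda\in\mathbb R^m$ be the vector of eigenvalues. Products and functions of vectors, and all inequalities, are entrywise. A vector used as a matrix means the corresponding diagonal matrix. Put
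$$\sigma=2/r,\qquad\textstyle\int u=\sigma\sum_pu_p,\qquad u\otimes v=\sigma uv^T.$$
Then $\int1=2\theta$ and $(u\otimes v)(u'\otimes v')=(\int vu')\,u\otimes v'$.

Let $v_p$ be orthonormal eigenvectors and set $y_p=\frac12\lambda_p\mathbb E\langle v_p,x-x^\star\rangle^2$. Then $\mathbb Ef(x)-f^\star=\sum_py_p$ and $\mathbb E\|\nabla f(x)\|^2=2\sum_p\lambda_py_p$. By Assumption 1, a step of size $\eta$ gives
$$y^+\le M_\eta y,\qquad M_\eta=(1-\eta\lambda)^2+\eta\lambda\otimes\eta\lambda. \tag{5}$$
These matrices are nonnegative. So a schedule $S$ gives $y^+\le M(S)y$, where $M(S)$ is the ordered product of its matrices.

Define
$$z_j=R^j\lambda,\qquad\omega_j=\min(z_j,1/z_j),\qquad q_j=\prod_{\eta\in S_j}(1-\eta\lambda)^2,\qquad\beta_j=\min(R,\delta/a_j).$$
We have $a_j=\int\omega_j^\gamma$, $R^\gamma=2$ and $a_{j_0}\le2\theta\,2^{j_0}\le\delta/R$. Therefore
$$\beta_{j\pm1}\le2\beta_j,\qquad\beta_ja_j\le\delta,\qquad\sum_ja_j\le8\theta,\qquad\beta_j=R\ \text{ for }j\in\mathcal F\cup\{j_0\}. \tag{6}$$
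Let $H=R^{2Nb+2}$. Let $\chi_j$ equal $z_j$ where $z_j\le1$, and $Hz_j^{-1/2}$ where $z_j>1$. Directly from this definition,
$$\chi_j\le H\min(z_j,\omega_j^{1/2}),\qquad\chi_{j-1}\le R^{1/2}\chi_j,\qquad\chi_j^2(1+1/z_j)\lesssim\omega_j. \tag{7}$$
Our goal is to prove
$$M(S_j)\le\bar S_j:=q_j+\beta_j\,\chi_j\otimes\chi_j.$$

The definition of $S_j$ lists a sequence of *pieces*: single steps, and calls to lower levels $S_i$. The *diagonal factor* of a piece is $(1-\eta\lambda)^2$ or $q_i$, respectively.

**Lemma 1.** *(a) $q_j\le(1+z_j)^{-b}$.*

*(b) Let $j>j_0$, and let $q$ be the product of the diagonal factors over a nonempty initial or final segment of the pieces of $S_j$. Then $qz_j\le\chi_j$, and $q\chi_{j-k}\le R^{-k}\chi_j$ for $k\ge1$.*

*Proof.* Let $p(z)=\prod_{t=1}^N(1-z/\zeta_t)$. With $z=\frac18(2N+1)^2\sin^2\varphi$, which covers $[0,R]$, comparing roots gives
$$p(z)=\frac{\sin(2N+1)\varphi}{(2N+1)\sin\varphi}.$$
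All $\zeta_t\ge1$, and $\zeta_1\le5/4$. On $[1/7,R]$ we have $p^2\le1/(8z)$, and on $[0,1/7]$ we have $p^2\le(1-4z/5)^2$. Hence $p(z)^2\le(1+z)^{-1}$ on $[0,R]$.

We argue by induction on $j$, writing $z=z_j$. Part (a) holds at $j_0$ because $z\le1$ there. It holds at slow levels because $(1+z/R)^R\ge1+z$.

Where $z>R$, the choice of $b$ gives $q_{j-1}\le(1+z/R)^{-b}\le z^{-4}$. A long step has diagonal factor at most $\max(1,z^2)$, and its own block (3) contains a call to $S_{j-1}$ on each side of it. All calls have factors at most $1$. Hence every $q$ in (b) satisfies
$$q\le1\ \ (z\le1),\qquad q\le R^{2Nb}\ \ (1<z\le R),\qquad q\le z^{-2}\ \ (z>R).$$
This gives (b), because $\chi_{j-k}=R^{-k}z$ where $z\le R$, and $\chi_{j-k}\le HR^{-k}z$ everywhere.

At a fast level, $q_j\le p(z)^{2b}$ where $z\le R$, and $q_j\le z^{-2Nb}$ where $z>R$. This gives (a). ∎

Let $G_j(\sigma)$ be the ordered product over the pieces of $S_j$, using $M_\eta$ for a step and $\bar S_i$ for a call. With the $\beta_i$ held fixed, it is a polynomial in $\sigma$ with nonnegative matrix coefficients and constant term $q_j$. We first bound it crudely at a larger argument.

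**Lemma 2.** *There are $\delta_0\le1\le C_0$, depending only on $R$, such that for $\sigma'=(\delta_0/\delta)\sigma$,*
$$G_j(\sigma')\le q_j+C_0\,\sigma'\beta_j\,\chi_j\chi_j^T.$$

*Proof.* In this proof $\int$, $\otimes$, $M_\eta$ and $\bar S_i$ are formed with $\sigma'$. Thus $\beta_i\int\omega_i^\gamma\le\delta_0$ for every $i$.

Call a product *tame* if its constant term is $\lesssim1$ and the remainder is $\lesssim\beta_j\chi_j\otimes\chi_j$. Since $\beta_j\int\chi_j^2\lesssim1$, a product of at most $R$ tame factors is tame. The steps of $S_{j_0}$ are tame when $j=j_0$. For $j>j_0$, $\bar S_{j-1}$ is tame by (6) and (7). It remains to treat one block (3) at a fast level, where $\beta_j=R$. Its matrix is $WM_\eta W^T$, with
$$W=\bar S_{j-1}^{\,4}\bar S_{j-2}^{\,16}\cdots\bar S_{j_0}^{\,4^{j-j_0}}.$$

*Step 1: one power.* We have the identity
$$\bar S_i^{\,\ell}=q_i^\ell+\beta_i\sum_{t<\ell}(\bar S_i^{\,\ell-1-t}\chi_i)\otimes(q_i^t\chi_i).$$
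Lemma 1 gives $\sum_tq_i^t\le1+1/z_i$. For small $\delta_0$, (7) gives $\beta_i\int\chi_i^2(1+1/z_i)\le\frac12$. Applying the identity to $\chi_i$ and inducting on $\ell$ yields $\bar S_i^{\,\ell}\chi_i\le2\chi_i$. With $\ell_i=4^{j-i}$, it follows that
$$\bar S_i^{\,\ell_i}\le Q_i+\phi_i\otimes\psi_i,$$
where
$$Q_i=q_i^{\ell_i},\qquad\phi_i=R^{j-i}\chi_i\le Hz_j,\qquad\psi_i=2\beta_iR^{i-j}\chi_i\sum_{t<\ell_i}q_i^t.$$

*Step 2: the ramp.* Put $Q_{j_0-1}=1$ and $\Psi=\sum_{i=j_0}^{j-1}\psi_iQ_{i-1}$. We claim that
$$\Psi\lesssim z_j,\qquad z_j\Psi\lesssim1,\qquad\textstyle\int z_j\Psi\lesssim\delta_0. \tag{8}$$
The first bound follows from $\psi_i\lesssim(4/R^2)^{j-i}z_j$. For the others, note that
$$z_j\psi_i\le2\beta_i(1+z_i)\chi_i\lesssim\beta_iz_i.$$
For $i=j_0$ this is $\lesssim\beta_i\omega_i^\gamma$. For $i>j_0$, Lemma 1 gives $Q_{i-1}\lesssim(1+\ell_iz_i)^{-2}$, so
$$z_j\psi_iQ_{i-1}\lesssim\frac{\beta_iz_i}{(1+\ell_iz_i)^2}\le\beta_i\,\ell_i^{-1/2}\omega_i^{1/2}\le2^{i-j}\beta_i\omega_i^\gamma.$$
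Summing over $i$ proves (8).

*Step 3: bounding $W$.* Expand the product of the bounds from Step 1. Its constant term is $Q=\prod_iQ_i$. Every other term corresponds to a chain $i_1<\dots<i_p$ and equals
$$\Big(\phi_{i_p}\prod_{i>i_p}Q_i\Big)\otimes\Big(\psi_{i_1}\prod_{i<i_1}Q_i\Big)\ \prod_{l<p}k(i_{l+1},i_l),\qquad k(i',i)=\int\psi_{i'}\phi_i\prod_{i<l<i'}Q_l.$$
By (7), $k(i+1,i)\lesssim\beta_{i+1}\int\chi_{i+1}^2(1+1/z_{i+1})\lesssim\delta_0$. By (8), $\sum_{i'\ge i+2}k(i',i)\le H\int z_j\Psi\lesssim\delta_0$. Choose $\delta_0$ so that $\sum_{i'>i}k(i',i)\le\frac12$. Then the chains with a given start have total weight at most $2$.

The left vector in each term is $\lesssim\chi_j$. This follows from (7) if $i_p=j-1$, and from $Q_{j-1}z_j\lesssim\chi_j$ otherwise. Hence
$$W-Q\lesssim\chi_j\otimes\Psi.$$

*Step 4: the long step.* We have $\eta\lambda\le z_j$ and $(1-\eta\lambda)^2\le1+z_j^2$. Also $Q\lesssim(1+z_j)^{-4}$. So the constant term of $WM_\eta W^T$ is $\lesssim1$. Up to factors depending on $R$, its remainder is at most
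$$(Wz_j)\otimes(Wz_j)+v\otimes\chi_j+\chi_j\otimes v+\Big(\int(1+z_j^2)\Psi^2\Big)\chi_j\otimes\chi_j,\qquad v=Q(1+z_j^2)\Psi.$$
By (8), we have $Wz_j\lesssim Qz_j+\chi_j\int z_j\Psi\lesssim\chi_j$. Likewise $v\lesssim\chi_j$ and $\int(1+z_j^2)\Psi^2\lesssim\int z_j\Psi\lesssim1$. So the block is tame. ∎

The constants of Lemma 2 do not depend on $\delta$. We now fix $\delta=\min\{\delta_0/(2C_0),\,1/(4H^2)\}$.

**Lemma 3.** *$M(S_j)\le\bar S_j$ for $j_0\le j\le J$.*

*Proof.* By induction, $M(S_j)\le G_j(\sigma)$. Since the coefficients are nonnegative, Lemma 2 bounds the terms of degree at least two in $\sigma$ by
$$(\sigma/\sigma')^2C_0\sigma'\beta_j\chi_j\chi_j^T\le\tfrac12\beta_j\,\chi_j\otimes\chi_j.$$

The term of degree one is a sum over the pieces. Each summand is the rank-one part of a piece, multiplied on its two sides by the diagonal factors after and before it. For $j=j_0$ the sum is at most $b\,\chi_j\otimes\chi_j$, and $b\le\beta_j/2$. For $j>j_0$, Lemma 1(b), (6) and (7) bound the contributions by the following multiples of $\chi_j\otimes\chi_j$.

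* Long steps, which occur only at fast levels, contribute at most $Nb\le\beta_j/4$.
* The first and last calls contribute at most $2\cdot2\beta_j\cdot R^{1/2}R^{-1}\le\beta_j/16$.
* There are at most $4^kR$ other calls to level $j-k$. In total they contribute at most $\sum_{k\ge1}4^kR\cdot2^k\beta_jR^{-2k}\le16\beta_j/R$.

These add up to at most $\beta_j/2$. ∎

*Contraction.* At level $J$ we have $z_J\ge1$. The column sums of $\bar S_J$ are
$$q_J+\beta_J\chi_J\textstyle\int\chi_J\le2^{-b}+H^2\delta\le\frac12.$$
So each pass halves $\sum_py_p$.

*Length.* Let the list consist of the schedules (2) with at most $8\theta R/\delta$ slow levels. By (6), it contains the choice (4). Its size is at most $2^{J-j_0}\le C_\alpha\theta\kappa^\gamma$.

Let $T_j$ be the length of $S_j$. We always have $T_j\ge8T_{j-1}$. So at a fast level,
$$T_j=Nb\Big(1+2\sum_{k=1}^{j-j_0}4^kT_{j-k}\Big)\le17Nb\,T_{j-1}\le R^{1/2+\alpha}T_{j-1}.$$
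At a slow level, $T_j=RT_{j-1}$. Therefore
$$T_J\le b\,R^{(1/2+\alpha)(J-j_0)+8\theta R/\delta}\le e^{C_\alpha\theta}\kappa^{1/2+\alpha}.\qquad∎$$

### B. Proof of Theorem 2

Symbols introduced in Section III and Appendix A are reused here with new meanings.

*The instance.* Let $J=\lceil\log_2\kappa\rceil$ and $\lambda_j=\kappa^{-j/J}$ for $0\le j\le J$, so that $\lambda_{j+1}\ge\lambda_j/2$. Give $\lambda_j$ multiplicity $m_j=\lfloor m/(2J)\rfloor$ for $j\ge1$, and let $m_0=m-Jm_1\ge m/2$. We call the eigenspaces *bands*. Set $f^\star=0$. The point $x^\star$ is chosen at the end.

*Reductions.* SS data can be computed from RD data by orthonormalizing each $P^k$. So we may assume that the entries of $P^k$ are standard Gaussian.

Enlarging the window only helps the method. If $s<c_0m/(2\log^3\kappa)$, enlarge it into the range $[\frac12,1]\cdot c_0m/\log^3\kappa$. This changes the claimed bound only by a constant factor. Put $T=\lceil K/w\rceil$, where we may take $K\ge1$. By the assumption on $m$, we may then assume that $m$ is large, $J,T\le m^{1/10}$ and $s\ge\sqrt m$. Taking $c_0$ small makes every $s/m_j$ smaller than any prescribed constant.

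Group the projections into blocks $Z_0,Z_1,\ldots\in\mathbb R^{m\times s}$. *Stage $k$* consists of the rounds whose oldest projection lies in $Z_k$. Such rounds use only $Z_k$ and $Z_{k+1}$. Let $u_k$ be the total coefficient given to $Z_k$ in the first $K$ rounds. It is determined by the end of stage $k$. Define
$$e_0=x^0-x^\star,\qquad e_{k+1}=e_k+Z_ku_k,\qquad\text{so that }e_T=x^K-x^\star.$$
Everything received in stage $k$ can be computed from earlier data and from
$$Z_l^TZ_{l'},\qquad Z_l^TAZ_{l'},\qquad Z_l^TAe_k\qquad(l,l'\in\{k,k+1\}). \tag{9}$$
Let $e_{j,k}$ and $Z_{j,k}$ be the components in band $j$, and put $E_{j,k}=\|e_{j,k}\|^2$.

The next lemma says that any stage acts, at best, like a noisy gradient step with a single scalar step size.

**Lemma 4.** *There is an absolute $c_1>0$ such that the following holds with $\Gamma_j=c_1m_j/s$. Suppose that $E_{j,0}\ge m^{-2}$ for all $j$. Outside an event of probability $e^{-m^{1/3}}$, either $f(x^K)>1$, or there are $h_k\ge0$ and $X_{j,k}>0$ with $X_{j,0}=E_{j,0}$, $X_{j,T}\le E_{j,T}$ and*
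$$X_{j,k+1}\ge X_{j,k}\min\Big\{2,\ 1-\tfrac1{8T}-h_k\lambda_j+\Gamma_j(h_k\lambda_j)^2\Big\}. \tag{10}$$

*Proof.* We drop the index $j$ when working within one band.

*Step 1: hidden variables.* Write $Z_k=O_k\Sigma_k$ in polar form, with $O_k$ an orthonormal frame. Put $H_{k+1}=O_{k+1}^TO_k$ and $F_{k+1}=(I-H_{k+1}H_{k+1}^T)^{1/2}$. Complete $O_k$ to an orthogonal matrix $[O_k,O_k^\perp]$. Then
$$O_{k+1}=O_kH_{k+1}^T+O_k^\perp U_{k+1}F_{k+1}.$$
By rotation invariance, $U_{k+1}$ is a uniform $s$-frame in $\mathbb R^{m_j-s}$. Moreover, the variables $O_0,\Sigma_k,H_k,U_k$, over all $k$ and all bands, are independent.

Condition on all $\Sigma_{j,k}$, all $H_{j,k}$ and the seed of the method. This fixes the Gram matrices in (9). The singular values of a $p\times s$ standard Gaussian matrix, $p\ge s$, lie within $\sqrt s+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [26]. Apply this to $Z_k$ and to $Z_{k+1}^TO_k$. Except with probability $CJTe^{-cs}$, for all $j$ and $k\le T$,
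$$\tfrac12\sqrt{m_j}\,I\preceq\Sigma_{j,k}\preceq2\sqrt{m_j}\,I,\qquad\|H_{j,k}\|\le\tfrac1{100}. \tag{11}$$
We assume (11) from now on.

Put $a_k=O_k^Te_k$, $b_k=\Sigma_ku_k$, $\xi_0=a_0$ and $\xi_{k+1}=U_{k+1}^T(O_k^\perp)^Te_k$. Then
$$a_{k+1}=H_{k+1}(a_k+b_k)+F_{k+1}\xi_{k+1},\qquad E_{k+1}=E_k+2\langle a_k,b_k\rangle+\|b_k\|^2. \tag{12}$$
Split $a_k=\bar a_k+d_k$, where $\bar a_0=\xi_0$, $d_0=0$ and
$$\bar a_{k+1}=H_{k+1}\bar a_k+F_{k+1}\xi_{k+1},\qquad d_{k+1}=H_{k+1}(d_k+b_k).$$
Let $Y_k=\sum_j\lambda_j\Sigma_{j,k}\bar a_{j,k}$. The gradient data in (9) are
$$Z_k^TAe_k=Y_k+\sum_j\lambda_j\Sigma_{j,k}d_{j,k},\qquad Z_{k+1}^TAe_k=Y_{k+1}+\sum_j\lambda_j\Sigma_{j,k+1}H_{j,k+1}d_{j,k}.$$
The $d_{j,k}$ are functions of $u_0,\dots,u_{k-1}$. By induction, $u_k$ is therefore a function of $Y_0,\dots,Y_{k+1}$.

Put $\rho_0^2=E_0$ and $\rho_{k+1}^2=E_k-\|a_k\|^2$. Each $\rho_{j,k}$ is a function of the variables $\xi_{i,l}$ with $l<k$. Given these variables, the $\xi_{j,k}$ are independent across $j$. Each is distributed as the first $s$ coordinates of a uniform point on the sphere of radius $\rho_{j,k}$ in $\mathbb R^N$. Here $N=m_j$ if $k=0$, and $N=m_j-s$ otherwise.

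*Step 2: energies cannot fall quickly.* By concentration on the sphere, all $\|\xi_k\|\le\rho_k/100$, except with probability $CJTe^{-cs}$. Let $\Omega$ be the event that these bounds hold and $f(x^K)\le1$.

For $k\ge1$ we have $E_k=\rho_k^2+\|a_{k-1}+b_{k-1}\|^2$. So on $\Omega$, (11) and (12) give, in turn,
$$\|a_k\|\le\tfrac1{50}\sqrt{E_k},\qquad0.99E_k\le\rho_{k+1}^2\le E_{k+1},\qquad\|\bar a_k\|\le\sum_{l\le k}100^{\,l-k-1}\rho_l\le\tfrac1{50}\sqrt{E_k}. \tag{13}$$
In particular, $2^{-T}m^{-2}\le E_k\le2^{T+1}\kappa$.

Let $t_{j,k}$ be the smallest number in $e^{\mathbb Z/m}$ that is at least $\rho_{j,k}^2/N$. On $\Omega$, the array $t$ is *admissible*, meaning that
$$t_{j,k}\in e^{\mathbb Z/m},\qquad|\log t_{j,k}|\le m,\qquad t_{j,k+1}\ge t_{j,k}/2.$$
There are at most $(3m^2)^{(J+1)(T+1)}$ admissible arrays.

*Step 3: a Gaussian estimate.* Fix an admissible array $t$. Suppose for this step that the $\xi_{j,k}$ are independent $\mathcal N(0,t_{j,k}I)$. Define $\bar a$, $Y$ and $u$ from them by the same maps as before. We show that, except with probability $CJTe^{-\sqrt m}$, for all $j$ and $k<T$,
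$$|\langle\bar a_{j,k},b_{j,k}\rangle|\le C\|b_{j,k}\|\Big(\sqrt s\,\varsigma_{j,k}+m^{1/4}\sqrt{t_{j,k}}\Big), \tag{14}$$
where
$$\varsigma_{j,k}=\min_i\frac{\lambda_j\sqrt{m_j}}{\lambda_i\sqrt{m_i}}\,t_{j,k}\sum_{l\le k}50^{\,l-k}\,t_{i,l}^{-1/2}.$$

Stack the time indices, so that $\bar a_j=M_j\xi_j$ and $\Sigma_j$ is block diagonal. The matrix $M_j$ is block lower triangular, with $\|(M_j)_{kl}\|\le100^{l-k}$. Its inverse is block bidiagonal, with blocks $F_k^{-1}$ and $-F_k^{-1}H_k$, where $F_0=I$.

Fix a band $i$. Observing $Y$ is equivalent to observing
$$\tilde Y=(\lambda_i\Sigma_iM_i)^{-1}Y=\sum_j\Phi_j\xi_j.$$
Here $\Phi_i=I$, each $\Phi_j$ is block lower triangular, and (11) gives
$$\|(\Phi_j)_{l'l}\|\le C\frac{\lambda_j\sqrt{m_j}}{\lambda_i\sqrt{m_i}}100^{\,l-l'}.$$
Since the bands are independent, $\operatorname{Cov}(\tilde Y)\succeq\operatorname{diag}(t_{i,l'}I)$. Hence $\hat a=\mathbb E[\bar a_{j,k}\mid Y]$ satisfies
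$$\|\operatorname{Cov}\hat a\|^{1/2}\le\sum_{l'}t_{i,l'}^{-1/2}\|\operatorname{Cov}(\tilde Y_{l'},\bar a_{j,k})\|\le C\frac{\lambda_j\sqrt{m_j}}{\lambda_i\sqrt{m_i}}\sum_{l\le k}\sum_{l'\ge l}100^{\,2l-k-l'}\,t_{j,l}\,t_{i,l'}^{-1/2}.$$
Admissibility gives $t_{j,l}\le2^{k-l}t_{j,k}$ and $t_{i,l'}\ge2^{l-l'}t_{i,l}$. Minimizing over $i$, we get $\|\operatorname{Cov}\hat a\|^{1/2}\le C\varsigma_{j,k}$. So $\|\hat a\|\le C\sqrt s\,\varsigma_{j,k}$, except with probability $e^{-s}$.

The residual $\bar a_{j,k}-\hat a$ is Gaussian with covariance at most $2t_{j,k}I$. It is independent of $Y$, and hence of $b_{j,k}$. A one-dimensional Gaussian tail bound now gives (14).

*Step 4: transfer to the true law.* The first $s$ coordinates of a uniform point on the sphere of radius $\rho$ in $\mathbb R^N$ have density
$$p_\rho(\xi)=C_{N,s}\,\rho^{-s}\big(1-\|\xi\|^2/\rho^2\big)_+^{(N-s-2)/2}.$$
Thus $p_{\rho'}\ge(\rho/\rho')^sp_\rho$ for $\rho'\ge\rho$. The density $\varphi_t$ of $\mathcal N(0,tI_s)$ is the mixture of the $p_{\rho'}$ with $\rho'^2/t\sim\chi_N^2$. Our rounding gives $\rho^2/t\in[N-1,N]$, and $\mathbb P(N\le\chi_N^2\le N+1)\ge c/\sqrt N$. Therefore $p_\rho\le C\sqrt m\,\varphi_t$.

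On the set where the rounded array equals a given $t$, the true joint density of $\xi$ is thus at most $(C\sqrt m)^{(J+1)(T+1)}$ times the density used in Step 3. Sum over admissible arrays. The probability that $\Omega$ holds and (14) fails for the realized array is at most
$$(Cm^{5/2})^{(J+1)(T+1)}\,CJTe^{-\sqrt m}.$$
All exceptional probabilities add up to at most $e^{-m^{1/3}}$. From now on, assume $\Omega$ and (14).

*Step 5: the effective step size.* Put $\tilde E_k=E_k-2\|d_k\|^2$. By (13), $0.99E_k\le\tilde E_k\le E_k$ and $\tilde E_{k+1}\ge0.98\tilde E_k$. By (12) and $\|d_{k+1}\|\le\|d_k+b_k\|/100$,
$$\tilde E_{k+1}-\tilde E_k=2\langle\bar a_k,b_k\rangle+\|d_k+b_k\|^2+\|d_k\|^2-2\|d_{k+1}\|^2\ge2\langle\bar a_k,b_k\rangle+\tfrac13\|b_k\|^2. \tag{15}$$

Define $X_0=E_0$ and $X_{k+1}=\min(2X_k,\tilde E_{k+1})$. Then $X_k\le\tilde E_k$. By (13), for $l\le k$,
$$t_{i,l}\ge c\,2^{\,l-k}X_{i,k}/m_i,\qquad t_{j,k}\le C\tilde E_{j,k}/m_j.$$
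With $G_k=\max_i\lambda_i\sqrt{X_{i,k}}$, this gives
$$\varsigma_{j,k}\le\frac{C\lambda_j\tilde E_{j,k}}{\sqrt{m_j}\,G_k}.$$
By (11), $\frac12\sqrt{m_j}\|u_k\|\le\|b_{j,k}\|\le2\sqrt{m_j}\|u_k\|$. Set $h_k=C_1\sqrt s\,\|u_k\|/G_k$ with $C_1$ a large absolute constant. Then (14) and Young's inequality yield
$$2|\langle\bar a_{j,k},b_{j,k}\rangle|\le\Big(h_k\lambda_j+\frac{C\sqrt m}{m_j}\Big)\tilde E_{j,k}+\tfrac16\|b_{j,k}\|^2,\qquad\|b_{j,k}\|^2\ge\frac{m_j}{4C_1^2s}(h_k\lambda_j)^2X_{j,k}.$$
We have $C\sqrt m/m_j\le1/(8T)$. With $c_1=1/(72C_1^2)$, inequality (15) becomes
$$\tilde E_{j,k+1}\ge\Big(1-\tfrac1{8T}-h_k\lambda_j\Big)\tilde E_{j,k}+3\Gamma_j(h_k\lambda_j)^2X_{j,k}.$$

If $\tilde E_{j,k}\ge3X_{j,k}$, then $\tilde E_{j,k+1}\ge2X_{j,k}$, so $X_{j,k+1}=2X_{j,k}$. Otherwise the last display gives
$$\tilde E_{j,k+1}\ge\Big(1-\tfrac1{8T}-h_k\lambda_j+\Gamma_j(h_k\lambda_j)^2\Big)\tilde E_{j,k}.$$
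The bracket is positive because $\Gamma_j$ is large, and $\tilde E_{j,k}\ge X_{j,k}$. In both cases (10) holds. ∎

It remains to show that no sequence $h_k$ makes (10) decrease quickly in all bands together. Put $\nu=\Gamma_1^{-1/2}\le C\sqrt{(s/m)\log\kappa}$, and take $c_0$ so small that $\nu\le1/100$. Define weights by
$$\pi_J=1,\qquad\pi_i=16\nu\sum_{j>i}\pi_j\quad(1\le i<J),\qquad\pi_0=\sum_{j\ge1}\pi_j=(1+16\nu)^{J-1}\le\kappa^{24\nu}.$$

**Lemma 5.** *Let $g_j(x)=\frac14\min(1,\Gamma_jx^2)-2x\,\mathbf 1\{x\le2/\Gamma_j\}$. For $x,h\ge0$ and $0\le\zeta\le1/8$,*
$$\log\min\{2,\,1-\zeta-x+\Gamma_jx^2\}\ge g_j(x)-2\zeta,\qquad\sum_j\frac{\pi_j}{\lambda_j}\,g_j(h\lambda_j)\ge-\frac{16\pi_0}{\Gamma_0}.$$

*Proof.* If $x\le2/\Gamma_j$, the quadratic is at least $(1-\zeta-x)(1+\Gamma_jx^2)$. Otherwise it is at least $(1-\zeta)(1+\Gamma_jx^2/2)$. The first claim follows from $\log(1-v)\ge-2v$ on $[0,\frac12]$ and $\log(1+v/2)\ge v/4$ on $[0,1]$.

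For the second claim, suppose first that $h\le2\nu$. The negative terms total at most $4h\pi_0$ in absolute value. Keeping only the positive term of band $0$, the sum is at least
$$\pi_0\Big(\tfrac14\min(1,\Gamma_0h^2)-4h\Big)\ge-16\pi_0/\Gamma_0.$$

Now let $h>2\nu$, and let $i\ge1$ be the largest index with $h\lambda_i>\nu$. Bands $j\le i$ have no negative term, because $\nu\ge2/\Gamma_j$. If $i=J$, the sum is nonnegative. If $i<J$, then $h\lambda_i\le2\nu$, so band $i$ contributes
$$\frac{\pi_i}{4\lambda_i}\ge\frac{\pi_ih}{8\nu}=2h\sum_{j>i}\pi_j.$$
This covers all the negative terms. ∎

*Completion of the proof.* Let $W=\sum_j\pi_j/\lambda_j$, so that $\kappa\le W\le2\kappa^2$. Put $p_j=\pi_j/(\lambda_jW)$, and choose $x^\star$ so that $\frac12\lambda_jE_{j,0}=p_j$. Then $f(x^0)=1$. Since $\nu\ge m^{-1/2}$, we also have $E_{j,0}\ge m^{-2}$.

Apply Lemma 4. If $f(x^K)>1$, there is nothing to prove. Otherwise, Jensen's inequality, (10) and Lemma 5 with $\zeta=1/(8T)$ give
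$$\log f(x^K)=\log\sum_jp_j\frac{E_{j,T}}{E_{j,0}}\ge\sum_jp_j\log\frac{X_{j,T}}{X_{j,0}}\ge-\frac14-\frac{16T\pi_0}{\Gamma_0\kappa}.$$
We have $T\le1+Kr/s$ and $\Gamma_0\ge c_1m/(2s)$. So for small $c_0$,
$$\log f(x^K)\ge-\frac38-\frac{CK}{\theta\,\kappa^{1-24\nu}}.$$
For $\epsilon\le1/2$, the right-hand side exceeds $\log\epsilon$ whenever $K\le c\,\theta\,\kappa^{1-24\nu}\log(1/\epsilon)$. Since $\nu\le C\sqrt{(s/m)\log\kappa}$, this proves Theorem 2. ∎
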